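# Minimax Regret of Policy Optimization under a Budget of Likelihood Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance sampling lets a policy search method replace new episodes with likelihood evaluations on old ones. We determine how much regret these evaluations can remove, in the worst case over policy classes. We adopt the assumptions of OPTIMIST (Papini et al., 2019): bounded returns, and exponentiated $(1+\epsilon)$-Rényi divergences at most $v$, where we take $v\ge2$. The learner accesses stored samples only through a limited number of likelihood evaluations. For finite policy sets, and for $d$-dimensional boxes with a Lipschitz expected return (under a mild normalization), we find the minimax expected regret for every horizon $T$ and every budget, up to a factor depending only on $\epsilon$.

For fixed $d$ and an unlimited budget, the rate stated for OPTIMIST is optimal, logarithm included, if and only if $\epsilon=1$ or $d>1/\epsilon$. For $\epsilon=1$, a budget of $\widetilde\Theta(T^{d/2})$ evaluations per episode is necessary and sufficient for $\widetilde O(\sqrt T)$ regret. We also find the whole trade-off, up to logarithms and for fixed $d$, under a smoothness condition that covers bounded scores and bounded Fisher information.

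## 1. Introduction

An agent that improves its policy while it is deployed spends two resources. One is interaction, whose cost is measured by regret. The other is computation. Importance sampling connects them: once an episode is stored, evaluating its likelihood under another policy gives information about that policy without running it.

Papini et al. (2019) built the OPTIMIST algorithm on this idea. They assume that the exponentiated Rényi divergence of order $1+\epsilon$ between policies is at most $v$, and that the expected return is Lipschitz on a $d$-dimensional box. Their regret bound has order
$$T^{\frac1{1+\epsilon}}\,(vd\log T)^{\frac{\epsilon}{1+\epsilon}}.\tag{1}$$
The dimension does not enter the exponent of $T$, but it does enter the computational cost. For $\epsilon=1$, their discretized algorithm, OPTIMIST 2, spends $T^{1+d/2}$ operations per episode to reach $\widetilde O(\sqrt T)$ regret. With $T^2$ operations its guarantee is $\widetilde O(T^{1-1/d})$. Metelli et al. (2021) named this cost as a main limitation, and proposed a heuristic alternative for continuous parameters.

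We ask how far the rate (1) and this trade-off can be improved. We give the learner $g$ likelihood evaluations per episode on average, as its only access to stored samples. Under the same assumptions, with $v\ge2$ and a normalization of the Lipschitz constant, we determine the minimax expected regret up to a factor depending only on $\epsilon$ (Theorems 1 and 2). For fixed $d$ and $g=T^\zeta$, it is $\widetilde\Theta(T^{1-\alpha})$, where
$$\alpha=\min\left\{\frac{1}{2+(1-\epsilon)\min\{d,1/\epsilon\}},\ \ \max\left\{\frac{1+\epsilon\zeta}{d+2},\ \frac{1+\zeta}{d+1+1/\epsilon}\right\}\right\}.\tag{2}$$

The first term is the statistical limit. It shows that the exponent in (1) can be improved exactly when $d<1/\epsilon$. The second term is the computational limit. For small budgets, it says that $g$ evaluations of an episode are worth $g^\epsilon$ episodes. It also shows that, when $\zeta$ is fixed, the regret exponent of every algorithm tends to one as $d$ grows.

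The Lipschitz assumption is usually verified by bounding the score of the policy. Theorem 3 gives the optimal trade-off, up to logarithms, under a condition of this stronger kind. All our lower bounds are worst-case over policy classes, and the hard class depends on $T$.

Section 2 gives the background and Section 3 the estimator. Section 4 defines the problem. The algorithms are in Section 5 and the results in Section 6. Section 7 discusses earlier work. Appendix A constructs the hard instances, and Appendix B contains the remaining proofs.

## 2. Preliminaries

### 2.1. Policy optimization

Each *arm* $x\in\mathcal X$ has a density $p_x$ with respect to a common reference measure. Pulling $x$ produces an *outcome* $z\sim p_x$ and a *payoff* $y\in[0,1]$. The law of $y$ given $z$ is unknown and does not depend on $x$. We write $\mu(x)$ for the expected payoff.

In parameter-based policy optimization, $p_x$ is a hyperpolicy, $z$ is the sampled policy parameter and $y$ is the return of the episode. In action-based policy optimization, $z$ is the trajectory. Our algorithms use only ratios of densities, in which the unknown transition probabilities cancel.

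### 2.2. Multiple importance sampling

For $\epsilon\in(0,1]$, the exponentiated Rényi divergence is defined by
$$d_{1+\epsilon}(p\|p')^\epsilon=\int p^{1+\epsilon}(p')^{-\epsilon}.$$
The balance heuristic (Veach & Guibas, 1995) weights a sample from a mixture $\phi$ by $W=p/\phi$. Suppose that $d_{1+\epsilon}(p\|p')\le v$ for every component $p'$ of $\phi$. Convexity of $t\mapsto t^{-\epsilon}$ and the inequality $(W-M)_+\le W^{1+\epsilon}M^{-\epsilon}$ give, for all $M>0$,
$$\mathbb E_\phi W^{1+\epsilon}\le v^\epsilon,\qquad \mathbb E_\phi(W-M)_+\le (v/M)^\epsilon.\tag{3}$$

We also use the median-of-means estimator (Bubeck et al., 2013, Lemma 2). Let $r\in(1,2]$ and $\|X\|_{L^r}\le\sigma$. Then this estimator is within $\xi$ of $\mathbb EX$, with probability at least $1-\delta$, given
$$C_r\big\lceil(\sigma/\xi)^{r/(r-1)}\big\rceil\log(2/\delta)\tag{4}$$
independent copies of $X$. The constant $C_r$ depends only on $r$.

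## 3. Robust Estimation with Short Mixtures

The balance heuristic over $K$ arms needs $K$ evaluations per sample. The following estimator needs only $G$.

Let $\pi$ be a distribution on $[K]$ with full support. Draw a list $I_1,\dots,I_G$ independently from $\pi$, pull a uniformly chosen entry, and obtain $(z,y)$. The pulled arm has law $\pi$. Let $n_i$ count the occurrences of $i$ in the list, and let $\phi=\frac1G\sum_kp_{I_k}$. We estimate the loss $\ell_i=1-\mu(i)$ by
$$\widehat\ell_i=\frac{n_i}{G\pi_i}\min\left\{M,\frac{p_i(z)}{\phi(z)}\right\}(1-y).\tag{5}$$
This is zero for arms outside the list.

**Lemma 1.** *Suppose that $d_{1+\epsilon}(p_i\|p_j)\le v$ for all $i,j$, and let $0<M\le G$. Then $0\le\ell_i-\mathbb E\widehat\ell_i\le(v/M)^\epsilon$, and the bias is zero if $M=G$. Moreover, with $s=\pi_i$,*
$$\mathbb E\widehat\ell_i^{\,2}\le\min\left\{v^\epsilon M^{1-\epsilon}\Big(1+\frac1{Gs}\Big),\ \ \frac{v^\epsilon(s+1/G)^\epsilon}{s},\ \ \frac1s\right\}.\tag{6}$$

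The first bound comes from truncation. The other two hold because an arm in the list appears in its own denominator. This limits its weight without adding bias, and is the source of the improvement over (1).

## 4. Problem Formalization

In each round $t=1,\dots,T$, the learner pulls an arm $x_t$ and sees the payoff $y_t$. The outcome $z_t$ is stored. An *evaluation* returns $p_x(z_s)$, for an arm $x$ and a stored outcome $z_s$ of the learner's choice. The learner has no other access to the outcomes.

The learner may make $gT$ evaluations in total, where $g\in\{1,2,\dots\}\cup\{\infty\}$. It may make them adaptively and at any time. It knows $T$ and the constants in the assumptions, and all other computation is free. Treating a density evaluation as one operation follows Papini et al. (2019, footnote 6).

For a class of problems, the minimax regret is
$$R^*(T,g)=\inf_{\text{learners}}\ \sup_{\text{problems}}\ \mathbb E\sum_{t=1}^T\Big(\max_x\mu(x)-\mu(x_t)\Big).$$
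A problem specifies the reference measure, the densities and the payoff law.

Our lower bounds hold even if the learner knows the family $\{p_x\}$, and hence every divergence between arms or mixtures. For $g=\infty$, they hold even if it sees the outcomes in full.

## 5. Algorithms

The first algorithm is mirror descent with the estimator (5). Given $K$ arms and an accuracy $\Delta\in(0,1]$, set
$$G=\min\{g,K\},\qquad M=\min\{G,v\Delta^{-1/\epsilon}\},\qquad V=v^\epsilon M^{1-\epsilon}.$$
If $G\le v$, let $h(s)=1/s$. Otherwise $v\le M\le G$, and we let
$$h(s)=\begin{cases}2V/(Gs),&0<s\le1/G,\\ 2V,&1/G\le s\le1/M,\\ 2v^\epsilon s^{\epsilon-1},&1/M\le s\le1/v,\\ 2/s,&1/v\le s\le1.\end{cases}$$
The function $h$ is continuous and nonincreasing. By Lemma 1, $\mathbb E\widehat\ell_i^{\,2}\le h(\pi_i)$.

We match the curvature of the regularizer to this bound. Define
$$\psi''(s)=\frac{h(\max\{s,1/K\})}{s},\qquad \Lambda=h(1/K)+\int_{1/K}^1\frac{h(s)}s\,ds,$$
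and let $B$ be the Bregman divergence of $\pi\mapsto\sum_i\psi(\pi_i)$.

> **Algorithm 1: Mirror descent with short mixtures**
>
> 1. Let $\pi_1$ be uniform on $[K]$ and let $\eta=\sqrt{\Lambda/T}$.
> 2. For $t=1,\dots,T$:
>    - Draw $G$ arms from $\pi_t$, pull one of them at random, and compute $\widehat\ell_t$ by (5).
>    - Let $\pi_{t+1}$ minimize $\eta\langle\pi,\widehat\ell_t\rangle+B(\pi,\pi_t)$ over the simplex.

When nearby arms have similar densities, it is cheaper to estimate differences of payoffs. The second algorithm does this on a box, rescaled to $[0,1]^d$. Its estimation routine is given by Lemma 3.

> **Algorithm 2: Multilevel elimination**
>
> 1. Let $A_1$ be the set of centers of the dyadic cubes of side $1/2$.
> 2. For $k=1,\dots,k_{\max}$:
>    - Compute estimates $\widehat\mu$ on $A_k$ at accuracy $2^{-k}$.
>    - Keep the arms with $\widehat\mu(x)\ge\max_{A_k}\widehat\mu-C_02^{-k}$.
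>    - Split each kept cube into $2^d$ cubes, whose centers form $A_{k+1}$.
> 3. Pull any arm of $A_{k_{\max}+1}$ in the remaining rounds.

## 6. Regret Analysis

Throughout, $\epsilon\in(0,1]$ and $v\ge2$.

**Assumption 1.** *For all $x,x'\in\mathcal X$, we have $d_{1+\epsilon}(p_x\|p_{x'})\le v$.*

By (3), this is equivalent to the bound against mixtures in Assumption 1 of Papini et al. (2019).

Our results are expressed through an effective number of arms. For real $K\ge1$ and $\Delta\in(0,1]$, let
$$u=\max\left\{1,\frac{\min\{g,K\}}v\right\},\qquad m_0=\min\{u,\Delta^{-1/\epsilon}\},$$
$$\Gamma(K,\Delta)=\max_{1\le m\le m_0}\ m^{1-\epsilon}\left(\frac Ku+v\log\frac um\right).\tag{7}$$
The function $\Gamma$ is continuous, at least one, and nonincreasing in $\Delta$. It is nondecreasing in $K$, because both $u$ and $K/u$ are. If $g\le v$ then $\Gamma=K$, as in an ordinary bandit.

### 6.1. Discrete arm set

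**Lemma 2.** *Under Assumption 1, Algorithm 1 makes at most $g$ evaluations per round. Its expected regret is at most $T\Delta+7\sqrt{T\,\Gamma(K,\Delta)}$.*

The best choice of $\Delta$ gives the minimax regret.

**Theorem 1.** *Consider all problems with $K\ge2$ arms that satisfy Assumption 1. Let $\Delta_T$ be the largest $\Delta\in(0,1]$ with $T\Delta^2\le\Gamma(K,\Delta)$. Then, for all $T$ and $g$,*
$$\frac{\epsilon}{288}\,T\Delta_T\le R^*(T,g)\le 8\,T\Delta_T.$$

Since $v\le K/u$ whenever $u>1$, we have
$$1\le\frac{\Gamma(K,\Delta)}{K\min\{u^{-\epsilon},\ \Delta^{1-1/\epsilon}/u\}}\le1+\log u.\tag{8}$$
Hence, up to a factor $\sqrt{1+\log u}$, the minimax regret has order
$$\min\left\{T,\ \ \sqrt{\frac{KT}{u^\epsilon}},\ \ \Big(\frac Ku\Big)^{\frac\epsilon{1+\epsilon}}T^{\frac1{1+\epsilon}}\right\}.$$
The problem is as hard as the easier of two bandits: one with $K/u^\epsilon$ bounded arms, and one with $K/u$ heavy-tailed arms.

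### 6.2. Compact arm set

Let $\mathcal X=[-D,D]^d$.

**Assumption 2.** *For all $x,x'\in\mathcal X$, we have $|\mu(x)-\mu(x')|\le L\|x-x'\|_1$.*

Put $\lambda=LDd$. We assume $\lambda\ge1$, which lets the expected payoff vary over its whole range.

**Theorem 2.** *Consider all problems on $[-D,D]^d$ that satisfy Assumptions 1 and 2, with $\lambda\ge1$. Let $\Delta_T$ be the largest $\Delta\in(0,1]$ with $T\Delta^2\le\Gamma((\lambda/\Delta)^d,\Delta)$. Then, for all $T$, $g$ and $d$,*
$$\frac{\epsilon}{288}\,T\Delta_T\le R^*(T,g)\le 10\,T\Delta_T.$$

We first remove the budget.

**Corollary 1.** *In Theorem 2, fix $\epsilon,v,d,\lambda$. For all sufficiently large $T$,*
$$R^*(T,\infty)\asymp\begin{cases}\sqrt{vdT\log T},&\epsilon=1,\\[2pt] T^{\frac1{1+\epsilon}}\big[v(d-1/\epsilon)\log T\big]^{\frac\epsilon{1+\epsilon}},&\epsilon<1,\ d>1/\epsilon,\\[2pt] T^{1-\frac1{2+(1-\epsilon)d}},&\epsilon<1,\ d\le1/\epsilon.\end{cases}$$
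*The constants depend only on $\epsilon$ in the first two cases, and on the fixed parameters in the third.*

When $\epsilon=1$ or $d\ge2/\epsilon$, the rate (1) therefore has the optimal dependence on $T$, $v$ and $d$ together. When $d=1/\epsilon>1$, only its logarithm can be removed. When $d<1/\epsilon$, its exponent is not optimal. For example, at $d=1$ and $\epsilon=1/2$, both (1) and the Lipschitz bandit rate have exponent $2/3$, whereas the minimax regret is $\Theta(T^{3/5})$.

**Corollary 2.** *In Theorem 2, fix $\epsilon,v,d,\lambda$ and $\zeta\ge0$. Then $R^*(T,\lceil T^\zeta\rceil)=\widetilde\Theta(T^{1-\alpha})$, with $\alpha$ given by (2).*

For $\epsilon=1$ and $d\ge4$, this compares with Theorem 4 of Papini et al. (2019) as follows. Logarithms are omitted.

| Evaluations per episode | Stated regret of OPTIMIST 2 | Minimax regret |
|---|---|---|
| $T$ | no sublinear bound | $T^{1-2/(d+2)}$ |
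| $T^2$ | $T^{1-1/d}$ | $T^{1-3/(d+2)}$ |
| $T^{d/2}$ | $T^{1/2+1/d}$ | $T^{1/2}$ |
| $T^{1+d/2}$ | $T^{1/2}$ | $T^{1/2}$ |

The exponent (2) is unchanged if arithmetic operations are also charged. With the entropic regularizer, Algorithm 1 has regret at most $T\Delta+2\sqrt{T\Gamma\log K}$ (Appendix B.2). It then changes at most $G$ unnormalized weights per round. A lazily stored binary tree of weights supports sampling and updating in $O(G\log K)$ operations per round.

### 6.3. Smooth policy classes

Fix $q\in[1,2]$ and let $H_q(x,x')=\|p_x^{1/q}-p_{x'}^{1/q}\|_{L^q}$.

**Assumption 3.** *For all $x,x'\in\mathcal X$, we have $H_q(x,x')\le L\|x-x'\|_1$.*

For positive densities that are continuously differentiable in $x$, this follows from $\mathbb E_{p_x}|\partial_i\log p_x|^q\le(qL)^q$ by Minkowski's inequality along a segment. Thus $q=1$ covers the score conditions in Lemma 3 of Papini et al. (2019), and $q=2$ covers bounded Fisher information. In this subsection and its proofs, constants and powers of $\log T$ may depend on $\epsilon,v,q,d,D,L$ and $\zeta$.

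**Lemma 3.** *Suppose that Assumptions 1 and 3 hold on $[0,1]^d$. Let $\Delta=2^{-k}\ge1/T$, and let $A$ be a nonempty set of centers of dyadic cubes of side $\Delta$. There are two procedures that pull only arms in $A$ and estimate $\mu$ on $A$, up to a common additive shift, with error at most $C_1\Delta$. Each fails with probability at most $T^{-2}$. Their costs are:*

| | Pulls | Evaluations |
|---|---|---|
| I | $\widetilde O(\Delta^{-2}+\Delta^{-1-d/q})$ | $\widetilde O(\Delta^{-2}+\Delta^{-1-d/q}+\Delta^{-d})$ |
| II | $\widetilde O(\Delta^{-1-1/\epsilon})$ | $\widetilde O(\Delta^{-1-1/\epsilon-d/q}+\Delta^{-d})$ |

At every budget, one of these two procedures is optimal.

**Theorem 3.** *Consider all problems on $[-D,D]^d$ that satisfy Assumptions 1 and 3, with all parameters other than $T$ fixed. For $\zeta\ge0$, we have $R^*(T,\lceil T^\zeta\rceil)=\widetilde\Theta(T^{1-\alpha_q})$, where*
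$$\alpha_q=\min\left\{\frac12,\ \frac{1+\zeta}d,\ \max\Big\{\frac q{q+d},\ \alpha'\Big\}\right\},\qquad \alpha'=\min\left\{\frac\epsilon{1+\epsilon},\ \frac{1+\zeta}{1+1/\epsilon+d/q}\right\}.$$

For large budgets and $\epsilon<1$, the critical dimension moves from $1/\epsilon$ to $q/\epsilon$. For $\epsilon=1$, consider the smallest $\zeta$ that gives $\widetilde O(\sqrt T)$ regret. When $q=1$ and $d\ge2$, it is still $d/2$. When $q=2$ and $d\ge3$, it is $\max\{d/4,\ d/2-1\}$. Even this stronger smoothness leaves the exponential dependence on $d$ in place.

## 7. Related Works

**Finite-Armed Bandits.** The closest lower bounds concern limited expert advice (Seldin et al., 2014; Kale, 2014). With $K$ experts, $v$ actions and $g\ge v$ queries per round, Kale proves the upper bound $O(\sqrt{vKT\log(8g/v)/g})$ and a lower bound within logarithmic factors. The case $\epsilon=1$ of Theorem 1 is its counterpart in our model: for $v\le g\le K$, the rate is $\min\{T,\sqrt{vT(K/g+\log(g/v))}\}$.

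Our hard instance borrows from Kale the idea of correlating the payoff with one of many independent coordinates. It adds a rare event whose probability is tuned to the Rényi constraint and to the budget. This tuning produces the regimes for $\epsilon<1$ and those of Theorem 3.

For unrestricted advice, the term $\log(K/v)$ was shown to be necessary, in different models, by Ito (2024), Cesa-Bianchi et al. (2024) and Chase et al. (2025). Our testing arguments follow Auer et al. (2002), Mannor & Tsitsiklis (2004) and Gerchinovitz et al. (2020). Mirror descent with general or hybrid potentials appears in Audibert et al. (2014) and Bubeck et al. (2018).

**Continuous Bandits.** Discretization and disjoint bumps are standard tools for Lipschitz bandits, whose regret is $T^{1-1/(d+2)}$ up to logarithms (Kleinberg et al., 2008). With heavy-tailed rewards it is $T^{1-1/(d+1+1/\epsilon)}$ (Lu et al., 2019). Both denominators appear in (2).

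**Reinforcement Learning.** Metelli et al. (2021) call this observation model mediator feedback and prove lower bounds for two policies. Eldowa et al. (2024) bound the regret on finite policy sets through a $\chi^2$-capacity, with nearly matching lower bounds for particular families. Neither work bounds the number of evaluations from below or gives rates for Rényi orders below two. Our upper bounds do not use the analysis of OPTIMIST, and we compare with its rates as stated.

**Monte Carlo Methods.** Elvira et al. (2015) introduced partial mixtures to reduce the cost of the balance heuristic, and West et al. (2020) use mixtures over sampled proposals. The estimator (5) is a truncated version of this idea. Lemma 3 combines multilevel estimation (Giles, 2008) with approximate rejection sampling (Block & Polyanskiy, 2023).

## 8. Conclusion

Under the assumptions of OPTIMIST, with $v\ge2$ and $\lambda\ge1$, one quantity describes the minimax regret at every evaluation budget. The rate (1) is optimal in high dimension and can be improved below dimension $1/\epsilon$. For $\epsilon=1$, the per-episode cost at which OPTIMIST 2 reaches $\widetilde O(\sqrt T)$ regret can be divided by $T$, and by no more, up to logarithms.

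These are statements about the assumptions. A particular class, such as Gaussian hyperpolicies with fixed covariance, may be easier, but a faster method must then use more of its structure. We leave open the logarithmic factors in Theorem 3 and score moments of order above two.

## References

Audibert, J.-Y., Bubeck, S., and Lugosi, G. Regret in online combinatorial optimization. *Mathematics of Operations Research*, 2014.

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

Block, A. and Polyanskiy, Y. The sample complexity of approximate rejection sampling with applications to smoothed online learning. *COLT*, 2023.

Bubeck, S., Cesa-Bianchi, N., and Lugosi, G. Bandits with heavy tail. *IEEE Transactions on Information Theory*, 2013.

Bubeck, S., Cohen, M. B., and Li, Y. Sparsity, variance and curvature in multi-armed bandits. *ALT*, 2018.

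Cesa-Bianchi, N., Eldowa, K., Esposito, E., and Olkhovskaya, J. Improved regret bounds for bandits with expert advice. arXiv:2406.16802, 2024.

Chase, Z., Ito, S., and Mehalel, I. A tight lower bound for non-stochastic multi-armed bandits with expert advice. arXiv:2511.00257, 2025.

Eldowa, K., Cesa-Bianchi, N., Metelli, A. M., and Restelli, M. Information capacity regret bounds for bandits with mediator feedback. arXiv:2402.10282, 2024.

Elvira, V., Martino, L., Luengo, D., and Bugallo, M. F. Efficient multiple importance sampling estimators. *IEEE Signal Processing Letters*, 2015.

Gerchinovitz, S., Ménard, P., and Stoltz, G. Fano's inequality for random variables. *Statistical Science*, 2020.

Giles, M. B. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

Ito, S. On the minimax regret for contextual linear bandits and multi-armed bandits with expert advice. *NeurIPS*, 2024.

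Kale, S. Multiarmed bandits with limited expert advice. *COLT*, 2014.

Kleinberg, R., Slivkins, A., and Upfal, E. Multi-armed bandits in metric spaces. *STOC*, 2008.

Lu, S., Wang, G., Hu, Y., and Zhang, L. Optimal algorithms for Lipschitz bandits with heavy-tailed rewards. *ICML*, 2019.

Mannor, S. and Tsitsiklis, J. N. The sample complexity of exploration in the multi-armed bandit problem. *JMLR*, 2004.

Metelli, A. M., Papini, M., D'Oro, P., and Restelli, M. Policy optimization as online learning with mediator feedback. *AAAI*, 2021.

Papini, M., Metelli, A. M., Lupo, L., and Restelli, M. Optimistic policy optimization via multiple importance sampling. *ICML*, 2019.

Seldin, Y., Bartlett, P., Crammer, K., and Abbasi-Yadkori, Y. Prediction with limited advice and multiarmed bandits with paid observations. *ICML*, 2014.

Veach, E. and Guibas, L. J. Optimally combining sampling techniques for Monte Carlo rendering. *SIGGRAPH*, 1995.

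West, R., Georgiev, I., Gruson, A., and Hachisuka, T. Continuous multiple importance sampling. *ACM Transactions on Graphics*, 2020.

## A. A Family of Hard Instances

All our lower bounds use one construction. Its parameters are an integer $K\ge2$ and numbers $a\in(0,1/6]$, $b\in(0,1/2]$ and $\beta\in(0,1/4]$. In the lower bounds we write $M=a/b$ and $G=\min\{g,K\}$.

Outcomes are vectors $z\in\{-1,0,1\}^K$. Under the reference measure $P_0$, the coordinates are independent and take each of the values $\pm1$ with probability $b$. For $(i,\rho)\in[K]\times[0,1]$, define the density
$$p_{i,\rho}(z)=1-\rho a+\rho M\,\mathbf 1\{z_i=1\}.$$
This arm draws $z\sim P_0$ and then, with probability $\rho a$, sets $z_i=1$. We say that it has *type* $i$. An arm set is *admissible* if each of its arms is assigned a pair $(i,\rho)$ and every pair $(i,1)$ occurs.

In environment $j\in[K]$, the payoff is Bernoulli with mean $1/2+\beta z_j$. Hence
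$$\mu_j(i,\rho)=\tfrac12+\rho a\beta\,\mathbf 1\{i=j\}.\tag{9}$$
In environment $0$, the payoff is a fair coin. Each environment is a two-step MDP in which $z$ determines the probability of reaching a rewarding state.

**Lemma 4.** *If $a\le\frac\epsilon6\min\{1,(v/M)^\epsilon\}$, then Assumption 1 holds.*

*Proof.* Let $p=p_{i,\rho}$. The mixture form of $p$ and Jensen's inequality give
$$\mathbb E_{P_0}p^{1+\epsilon}\le(1-\rho a)\,\mathbb E_{P_0}p^\epsilon+\rho a(1+M)^\epsilon\le1+2a\max\{1,M\}^\epsilon\le1+\epsilon v^\epsilon/3.$$
Since $v\ge2$, we have $1\le v^\epsilon2^{-\epsilon}\le v^\epsilon(1-\epsilon/2)$. The right-hand side above is therefore at most $v^\epsilon(1-\epsilon/6)\le v^\epsilon(1-a)^\epsilon$. Every density $p'$ in the family is at least $1-a$. Hence $\mathbb E_{P_0}[p^{1+\epsilon}(p')^{-\epsilon}]\le v^\epsilon$. ∎

**Lemma 5.** *Suppose that one of the following holds:*

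*(i) $32\beta^2T(a+4bG)\le K$;*

*(ii) $M\ge2$ and $\log(K/M)\ge\max\{3,\ 64\beta^2bT\}$.*

*Then, on any admissible arm set, every learner has expected regret at least $a\beta T/4$ in some environment $j\in[K]$.*

*Proof.* We bound the average regret over $j$, so we may take the learner to be deterministic. We also give it more information. Evaluating an arm of type $i$ at $z_s$ reveals the coordinate $z_{s,i}$; we call this a *read*. Pulling an arm of type $i$ reveals coordinate $i$ of the new outcome for free. We may assume that no revealed entry is read again. There are then at most $GT$ reads in total, and at most $T$ for each coordinate index.

Let $\mathbb P_j$ be the law of the transcript in environment $j$, and let $N_j$ count the pulls of type $j$. By (9), the regret in environment $j$ is at least $a\beta(T-N_j)$.

We compare $\mathbb P_j$ with $\mathbb P_0$ one operation at a time. The learner's choices depend only on what has been revealed. So an unread entry has its conditional law given the revealed part of its own round. The KL divergence between Bernoulli laws with means $1/2$ and $1/2\pm\beta$ is at most $4\beta^2$ in either direction. This gives the following bounds on the conditional divergences, also in either direction.

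- **A pull of type $j$.** The coordinate $z_j$ has the same law in both environments, and is nonzero with probability at most $a+2b$. The payoff laws differ only on that event. The divergence is at most $4\beta^2(a+2b)$.
- **A pull of another type.** Here $z_j$ is symmetric and independent of the other coordinates. The payoff is thus a fair coin independent of those coordinates. The divergence is zero.
- **A read of coordinate $j$.** The outcome came from a pull of another type. Let $\sigma=2y-1$. The values $\pm1$ have conditional probabilities $b(1\pm2\beta\sigma)$ in environment $j$, and $b$ in environment $0$. The divergence is at most $8\beta^2b$.
- **A read of another coordinate.** This coordinate is independent of the rest of its round, including the payoff. The divergence is zero.

*Case (i).* The chain rule gives
$$\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le4\beta^2(a+2b)T+8\beta^2bGT\le4\beta^2T(a+4bG)\le K/8.$$
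By Pinsker's and Jensen's inequalities,
$$\frac1K\sum_j\mathbb E_jN_j\le\frac TK+\frac T4\le\frac{3T}4.$$
The average regret is therefore at least $a\beta T/4$.

*Case (ii).* Let $E_j=\{N_j>T/M\}$. Stop the transcript when the learner announces a pull that would raise $N_j$ above $T/M$, before this pull is answered. The stopped transcript determines whether $E_j$ occurs. Since $2b\le a$, the divergence of its law under $\mathbb P_j$ from its law under $\mathbb P_0$ is at most
$$4\beta^2(a+2b)\frac TM+8\beta^2bT\le16\beta^2bT\le\frac14\log\frac KM.$$

Let $\bar P=\frac1K\sum_j\mathbb P_j(E_j)$ and $\bar Q=\frac1K\sum_j\mathbb P_0(E_j)$. At most $M$ of the events $E_j$ can occur together, so $\bar Q\le M/K$. Write $\mathrm{kl}$ for the binary KL divergence. Data processing and joint convexity give
$$\bar P\log\frac KM-\log2\le\mathrm{kl}(\bar P,\bar Q)\le\frac14\log\frac KM.$$
Hence $\bar P\le1/4+(\log2)/3<1/2$. Outside $E_j$ we have $N_j\le T/2$. The average regret is again at least $a\beta T/4$. ∎

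**Embedding in a box.** Let $c_1,\dots,c_K\in[-D,D]^d$ have pairwise $\ell_1$ distances at least $2r$. The balls of radius $2r$ around a maximal such set cover the box. By comparing volumes, we can therefore have
$$K\ge\frac{(2D)^d\,d!}{(4r)^d}\ge\Big(\frac{Dd}{2er}\Big)^d.\tag{10}$$
If $\|x-c_i\|_1<r$, let $s(x)=1-\|x-c_i\|_1/r$ and assign to $x$ the pair $(i,s(x)^q)$. Give every other point the pair $(1,0)$ and $s(x)=0$. This arm set is admissible.

**Lemma 6.** *For $q=1$, each $\mu_j$ is $(a\beta/r)$-Lipschitz. For every $q\in[1,2]$,*
$$H_q(x,x')\le\frac{3a^{1/q}}r\,\|x-x'\|_1.$$
*If $b=1/2$, the factor $3a^{1/q}$ can be replaced by $2a$.*

*Proof.* For $q=1$, equation (9) reads $\mu_j(x)=1/2+a\beta(1-\|x-c_j\|_1/r)_+$. This proves the first claim.

Let $p=p_{i,s^q}$. Then
$$\partial_s\,p^{1/q}=p^{1/q-1}s^{q-1}\big(M\mathbf 1\{z_i=1\}-a\big).$$
On $\{z_i=1\}$ we have $p\ge s^q(M-a)$, so the derivative is at most $M^{1/q}$ in absolute value. Elsewhere $p\ge1/2$, so it is at most $2a$. Its $L^q(P_0)$ norm is thus at most $(bM)^{1/q}+2a\le3a^{1/q}$. If $b=1/2$, then $M-a=a$ and the derivative is at most $2a$ everywhere.

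Integrating in $s$ proves the claims unless $x$ and $x'$ lie in two different balls. In that case, pass through the common density at $s=0$ and use $s(x)+s(x')\le\|x-x'\|_1/r$. ∎

## B. Proofs

### B.1. Proof of Lemma 1

Condition on the list, and suppose that $n_i\ge1$. Then $z\sim\phi$, and $W=p_i(z)/\phi(z)$ satisfies
$$\mathbb EW=1,\qquad \mathbb E[W(1-y)]=\ell_i,\qquad W\le G/n_i\le G.$$
The bias claims follow from (3) and $\mathbb En_i=Gs$.

By these facts and (3), the conditional second moment of $\min\{M,W\}$ is at most each of
$$v^\epsilon M^{1-\epsilon},\qquad v^\epsilon(G/n_i)^{1-\epsilon},\qquad G/n_i.$$
Let $n'$ be binomial with parameters $G-1$ and $s$. For $\theta\in[0,1]$, Jensen's inequality gives
$$\mathbb En_i^{1+\theta}=Gs\,\mathbb E(1+n')^\theta\le Gs(1+Gs)^\theta.$$
Multiply the three bounds by $n_i^2/(Gs)^2$ and take expectations, using $\theta=1,\epsilon,0$ respectively. This gives (6). ∎

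### B.2. Proof of Lemma 2

Each round evaluates only the $G\le g$ listed arms. The function $\psi$ extends continuously to zero and $\psi'(0+)=-\infty$, so all iterates have full support.

Let $w$ be the point mass on an optimal arm. The optimality condition for $\pi_{t+1}$ gives
$$\eta\langle\pi_t-w,\widehat\ell_t\rangle\le B(w,\pi_t)-B(w,\pi_{t+1})+\big[\eta\langle\pi_t-\pi_{t+1},\widehat\ell_t\rangle-B(\pi_{t+1},\pi_t)\big].$$
The bracket is a sum over coordinates. A coordinate that increases contributes at most zero, because $\widehat\ell_t\ge0$. Since $\psi''$ is nonincreasing, a coordinate that decreases by $\xi$ contributes at most $\eta\xi\widehat\ell_{t,i}-\psi''(\pi_{t,i})\xi^2/2$. Maximizing over $\xi$ and summing gives
$$\sum_t\langle\pi_t-w,\widehat\ell_t\rangle\le\frac{B(w,\pi_1)}\eta+\frac\eta2\sum_{t,i}\frac{\widehat\ell_{t,i}^{\,2}}{\psi''(\pi_{t,i})}.\tag{11}$$

By Taylor's formula,
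$$B(w,\pi_1)=\int_{1/K}^1(1-s)\psi''(s)\,ds+(K-1)\int_0^{1/K}s\,\psi''(s)\,ds\le\Lambda.$$
Since $s\,h(s)$ is constant on $(0,1/K]$, every distribution $\pi$ satisfies
$$\sum_i\frac{h(\pi_i)}{\psi''(\pi_i)}=\sum_i\max\{\pi_i,1/K\}\le2.$$
By Lemma 1 and the choice of $M$, each loss is underestimated in conditional expectation by an amount in $[0,\Delta]$. The pulled arm has law $\pi_t$. Taking expectations in (11), the regret is at most
$$T\Delta+\Lambda/\eta+\eta T=T\Delta+2\sqrt{T\Lambda}.$$

It remains to show that $\Lambda\le12\Gamma$. If $G\le v$, then $\Lambda\le2K=2\Gamma$. Otherwise $G=vu$, $M=vm_0$ and $V=vm_0^{1-\epsilon}$. Integrating the four pieces of $h$ gives
$$\frac\Lambda2\le\frac{2VK}G+V\log\frac GM+V\int_0^{\log m_0}e^{-(1-\epsilon)t}\,dt+v.$$
The first two terms sum to at most $2\Gamma$, by taking $m=m_0$ in (7). The last term is at most $K/u\le\Gamma$.

Let $t_*=\min\{\log m_0,\ 1/(1-\epsilon)\}$, with $1/0=\infty$. The third term is at most $Vt_*$. Taking $m=m_0e^{-t_*}$ in (7) shows that $\Gamma\ge Vt_*/e$. Hence $\Lambda\le2(3+e)\Gamma\le12\Gamma$. ∎

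For the entropic variant in Section 6.2, use (11) with $\psi''(s)=1/s$. Then $B(w,\pi_1)=\log K$, and (6) gives $\sum_i\pi_i\mathbb E\widehat\ell_i^{\,2}\le\min\{V(1+K/G),K\}\le2\Gamma$. Optimizing $\eta$ gives the stated bound.

### B.3. Proof of Theorem 1

Write $\Delta=\Delta_T$. If $\Delta=1$, the upper bound is trivial. Otherwise $\Gamma(K,\Delta)=T\Delta^2$ by continuity, and it follows from Lemma 2.

For the lower bound, we use only $T\Delta^2\le\Gamma(K,\Delta)$. Let $m$ attain the maximum in (7). Take the arms $(i,1)$ of Appendix A, with
$$a=\frac{\epsilon}{6m^\epsilon},\qquad M=vm,\qquad b=\frac aM,\qquad \beta=\frac{\Delta m^\epsilon}{12}.$$
These parameters are valid because $1\le m\le\Delta^{-1/\epsilon}$. Assumption 1 holds by Lemma 4, and $a\beta=\epsilon\Delta/72$.

Let $U=vu=\max\{v,G\}$, so that $M\le U$ and $G\le U$. Then
$$\beta^2bT=\frac{\epsilon\,T\Delta^2}{864\,vm^{1-\epsilon}}\le\frac1{864}\Big(\frac KU+\log\frac UM\Big).$$

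Suppose first that $\log(U/M)\le3K/U$. Then
$$32\beta^2T(a+4bG)=32\beta^2bT(M+4G)\le160U\cdot\frac{K}{216U}\le K,$$
which is condition (i) of Lemma 5.

Otherwise $U>M\ge v$, so $U=G\le K$. Then $\log(K/M)\ge\log(U/M)>3$ and
$$64\beta^2bT\le\frac{64}{864}\cdot\frac43\log\frac KM\le\log\frac KM.$$
Since $M\ge2$, condition (ii) holds.

In both cases the regret is at least $a\beta T/4=\epsilon T\Delta/288$. ∎

### B.4. Proof of Theorem 2

Write $\Delta=\Delta_T$. For the upper bound, we may assume $\Delta<1$. Divide the box into $\tau^d$ equal cubes, where $\tau=\lfloor\lambda/\Delta\rfloor\ge1$. Restricting to their centers costs at most $\lambda/\tau\le2\Delta$ per round. By monotonicity, $\Gamma(\tau^d,\Delta)\le T\Delta^2$. By Lemma 2, running Algorithm 1 on the centers gives regret at most $10T\Delta$.

For the lower bound, use the embedding with $q=1$ and $r=\epsilon\Delta/(72L)$. By (10), we can take $K\ge(13\lambda/\Delta)^d$. Then $K\ge2$ and $T\Delta^2\le\Gamma(K,\Delta)$. Choose $a,b,\beta$ for this $K$ as in B.3. Since $a\beta=Lr$, Lemma 6 gives Assumption 2. Lemmas 4 and 5 apply exactly as before. ∎

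### B.5. Proofs of Corollaries 1 and 2

Let $K=(\lambda/\Delta)^d$, and write $\Gamma(\Delta)$ for $\Gamma(K,\Delta)$. This function is nonincreasing. Therefore, if $\Gamma(\Delta_0)$ is within a factor $F$ of $T\Delta_0^2$, then $\Delta_T$ is within a factor $\sqrt F$ of $\Delta_0$. Also $\Delta_T\to0$ as $T\to\infty$.

*Corollary 1.* For $g=\infty$ and small $\Delta$, we have $u=K/v$. If $\epsilon=1$, then
$$\Gamma(\Delta)=v(1+\log u)\sim vd\log(1/\Delta).$$
If $\epsilon<1$, write $m=m_0e^{-t}$ in (7) and use $(1+t)e^{-(1-\epsilon)t}\le1/(1-\epsilon)$. This shows that $\Gamma(\Delta)$ is within a factor $1/(1-\epsilon)$ of
$$vm_0^{1-\epsilon}\big(1+\log(u/m_0)\big).$$
For $d>1/\epsilon$, this is asymptotic to $v(d-1/\epsilon)\Delta^{1-1/\epsilon}\log(1/\Delta)$. For $d\le1/\epsilon$, we have $m_0\asymp u$, so it has order $\Delta^{-(1-\epsilon)d}$. Solving $T\Delta^2\asymp\Gamma(\Delta)$ gives the three cases.

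*Corollary 2.* Put $\Delta=T^{-\alpha}$, so that $u\asymp\min\{T^\zeta,T^{\alpha d}\}$. By (8), the inequality $T\Delta^2\ge\Gamma(\Delta)$ holds up to logarithms exactly when
$$1-2\alpha\ge\alpha d+\min\{-\epsilon\theta,\ \alpha(1/\epsilon-1)-\theta\}$$
for both $\theta=\zeta$ and $\theta=\alpha d$. These two conditions are, respectively,
$$\alpha\le\max\Big\{\frac{1+\epsilon\zeta}{d+2},\ \frac{1+\zeta}{d+1+1/\epsilon}\Big\},\qquad \alpha\le\max\Big\{\frac1{2+(1-\epsilon)d},\ \frac\epsilon{1+\epsilon}\Big\}.$$
At the value (2), both hold and one is an equality. Hence $\Gamma(\Delta)=\widetilde\Theta(T\Delta^2)$. ∎

### B.6. Proof of Lemma 3

**Consequences of smoothness.** For arms $x,x'$, let $\chi=(p_x-p_{x'})/(p_x+p_{x'})$. The inequality $|s^q-t^q|\le q|s-t|\max\{s,t\}^{q-1}$ gives
$$\int|\chi|^q\,(p_x+p_{x'})\le4H_q(x,x')^q.\tag{12}$$
By Hölder's inequality, $\|p_x-p_{x'}\|_1\le4H_q(x,x')$, so $\mu$ is Lipschitz. Since $\chi>1/3$ wherever $p_x>2p_{x'}$, we also have
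$$\int(p_x-2p_{x'})_+\le36H_q(x,x')^q.\tag{13}$$
For a fixed arm $c$, let $\omega_x=\min\{2,p_x/p_c\}$. The map $t\mapsto\min\{2,t^q\}$ is $3$-Lipschitz on $[0,\infty)$, so
$$\|\omega_x-\omega_{x'}\|_{L^q(p_c)}\le3H_q(x,x').\tag{14}$$

**Chains.** For $0\le j\le k$, choose a representative from $A$ in each dyadic cube of side $2^{-j}$ that meets $A$. Let $x^j$ be the representative of the cube containing $x\in A$. Then $x^k=x$, and $x^0$ does not depend on $x$.

Call $(x^j,x^{j-1})$ a *link* of level $j$. There are at most $2^{jd}$ such links, and each has $H_q=O(2^{-j})$. Let $J=\lceil k/q\rceil$, and call $c=x^J$ the *anchor* of $x$. There are $O(\Delta^{-d/q})$ anchors, and $H_q(x,c)^q=O(\Delta)$.

Each procedure first estimates $\mu$ at the anchors. It also collects, for each anchor $c$, a set of $n_0=\widetilde O(1/\Delta)$ independent pairs $(z,y)$. Their outcomes have a density $\tilde p_c$ with
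$$\tilde p_c\le2p_c,\qquad \|\tilde p_c-p_c\|_1\le\Delta.\tag{15}$$

**First stage of Procedure I.** For a link $(x,x')$ of level $j\le J$, pull one of its two arms at random. The variable $2\chi(z)y$ has mean $\mu(x)-\mu(x')$. Since $|\chi|\le1$ and $q\le2$, its second moment is $O(2^{-jq})$ by (12). By (4), accuracy $\Delta/k$ takes $\widetilde O(2^{-jq}\Delta^{-2})$ pulls, with two evaluations each. The total over these links is
$$\widetilde O\Big(\sum_{j\le J}2^{j(d-q)}\Delta^{-2}\Big)=\widetilde O\big(\Delta^{-2}+\Delta^{-1-d/q}\big).$$
Summing along chains estimates each $\mu(c)-\mu(x^0)$ within $\Delta$. Then pull each anchor $n_0$ times, so that $\tilde p_c=p_c$.

**First stage of Procedure II.** Pull only $x^0$, and evaluate $x^0$ and every anchor on all outcomes. The variable $y\,p_c(z)/p_{x^0}(z)$ has mean $\mu(c)$ and $L^{1+\epsilon}$ norm $O(1)$. By (4), $\widetilde O(\Delta^{-1-1/\epsilon})$ pulls estimate every $\mu(c)$ within $\Delta$.

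Let $M=v(2/\Delta)^{1/\epsilon}$. For each anchor $c$, accept each sample independently with probability $\min\{1,p_c/(Mp_{x^0})\}$. Accepted outcomes have density $\tilde p_c\propto\min\{p_c,Mp_{x^0}\}$. By (3), the normalizing constant is at least $1-\Delta/2$. This gives (15), and an acceptance probability of at least $1/(2M)$.

By Chernoff's bound, $\lceil4Mn_0\rceil$ pulls yield $n_0$ accepted pairs except with probability $e^{-n_0/4}$. If they do not, the procedure returns arbitrary values. This stage uses $\widetilde O(\Delta^{-1-1/\epsilon})$ pulls and $\widetilde O(\Delta^{-1-1/\epsilon-d/q})$ evaluations.

**Second stage of both procedures.** If $J=k$, which includes the case $q=1$, every arm is an anchor and we are done. Otherwise let $F_c(x)=\mathbb E_{\tilde p_c}[\omega_x(z)y]$. By (13) and (15), we have $|F_c(x)-\mu(x)|=O(\Delta)$ for every $x$ with anchor $c$.

The two ends of a link $(x,x')$ of level $j>J$ share an anchor $c$. By (14) and (15), the variable $(\omega_x-\omega_{x'})y$ has $L^q$ norm $O(2^{-j})$ under $\tilde p_c$. By (4), we can estimate $F_c(x)-F_c(x')$ within $\Delta/k$ from the first
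$$\widetilde O\big((2^{-j}/\Delta)^{q/(q-1)}\big)$$
pairs collected for $c$. As $2^{-j}\le\Delta^{1/q}$, this number is $\widetilde O(1/\Delta)$. We choose $n_0$ to exceed it, so no new pulls are needed.

Up to logarithms, level $j$ uses $2^{jd}(2^{-j}/\Delta)^{q/(q-1)}$ evaluations. This expression is monotone in $j\in[k/q,k]$, and its endpoint values are $\Delta^{-1-d/q}$ and $\Delta^{-d}$. This gives the stated costs.

Finally, add the link estimates from $c$ to $x$ to the estimate at $c$. The result is within $O(\Delta)$ of $\mu(x)$, up to a common shift. There are polynomially many estimates in $T$. We take $\log(1/\delta)$ in (4) to be a large multiple of $\log T$, and $n_0$ at least as large. A union bound then gives the stated failure probability. It requires no independence between estimates. ∎

### B.7. Proof of Theorem 3

**Upper bound.** Rescale the box to $[0,1]^d$, and let $C_2$ be a Lipschitz constant of $\mu$ in the supremum norm. Run Algorithm 2 with $C_0=2C_1+C_2$. Use Procedure I if $\alpha_q\le q/(q+d)$. Otherwise $\alpha_q\le\alpha'$, and we use Procedure II.

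Let $\Delta_*=T^{-\alpha_q}\log^\kappa T$, and let $k_{\max}$ be the last $k$ with $2^{-k}\ge\Delta_*$. For a large enough constant $\kappa$ and large $T$, the cost bounds of Lemma 3 sum to at most $T$ pulls and $T^{1+\zeta}$ evaluations.

Failures of Lemma 3 contribute $O(1)$ to the expected regret. Suppose that none occurs. By induction, a cube containing an optimal arm is kept in each phase, and every arm of $A_k$ is $O(2^{-k})$-optimal. The bound on the pulls in phase $k$ grows at least as fast as $4^k$. So the regret bound summed over phases is dominated by its last term, which is $O(T\Delta_*)$. The remaining rounds also cost $O(T\Delta_*)$.

**Lower bound.** We apply condition (i) of Lemma 5 to three embedded instances. In each, Lemma 4 gives Assumption 1 and Lemma 6 gives Assumption 3. Below, $c>0$ is a sufficiently small constant.

1. Take $K=2$, with centers at opposite corners and $r=Dd$. Let $b=1/2$, $a=c$ and $\beta=1/(12\sqrt T)$. Condition (i) holds because $G\le2$. The regret is $\Omega(\sqrt T)$.

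2. Take $b=1/2$, $\beta=1/4$, $a=c(gT)^{-1/d}$ and $r=2a/L$. By (10), we can have $K=\Omega(a^{-d})$, so $K\ge6gT$ for small $c$. Condition (i) holds. The regret is $\Omega(T^{1-(1+\zeta)/d})$.

3. Take $\beta=1/4$ and
$$a=c\,T^{-\max\{q/(q+d),\,\alpha'\}},\qquad M=\Big(\frac{\epsilon}{6a}\Big)^{1/\epsilon},\qquad r=\frac{3a^{1/q}}L.$$
Then $b=a/M=O(a^{1+1/\epsilon})$, and we can have $K=\Omega(a^{-d/q})$. Therefore
$$\frac{T(a+4bG)}K=O\Big(Ta^{1+d/q}+\min\big\{gTa^{1+1/\epsilon+d/q},\ Ta^{1+1/\epsilon}\big\}\Big)=O(c).$$
Condition (i) holds for small $c$. The regret is $\Omega(aT)$.

The largest of these three lower bounds has order $T^{1-\alpha_q}$. ∎
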